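\documentclass[reqno,twoside]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\obs}[1]{\|#1\|_{\mathrm{obs}}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Control-based source reconstruction in one-dimensional fractional heat equations with a potential: the threshold $s=1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
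We study the recovery of $f$ in a source $f(x)\sigma(t)$ for the operator $\partial_t+(-\partial_x^2)^s+V(x)$ on an interval with zero exterior condition, from the values of $u$ and $u_t$ in $\omega\times(0,T)$. For $V=0$, Garc\'ia, Vidal and Zamorano reconstruct the Fourier coefficients of $f$ by means of null controls, which requires $s>1/2$. We give explicit, arbitrarily small $C^\infty$ potentials for which the equation is null controllable from every nonempty open set, in every time, for all $s\in(1/4,1)$. For these potentials and orders, and for Lipschitz $\sigma$ with $\sigma(0)\ne0$, the $n$-th coefficient is recovered with noise amplification at most $\exp(n^{1/2+o(1)})$.
Neither $1/4$ nor the exponent $1/2$ can be lowered. If $\omega$ misses an interval, then for every bounded potential null controllability fails for $s<1/4$, and one of the first $N$ coefficients has amplification at least $\exp(c\sqrt N/\log N)$. If the potential is analytic on that interval, as is $V=0$, null controllability fails for $s<1/2$ and the lower bound becomes $\exp(N^{1-o(1)})$. The case $s=1/4$ is left open.
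\end{abstract}

\section{Introduction}
\subsection{The inverse problem}
Locating a source from measurements in a small part of a diffusive medium is a severely ill-posed problem, and control theory is one of the few tools that solve it by explicit formulas. For nonlocal diffusion this tool is available only when the order of the operator is large enough. We ask how far its range and its accuracy can be improved when the medium is heterogeneous.

Let $\Omega=(-1,1)$, let $\omega\subset\Omega$ be open and nonempty, and let $T>0$ and $0<s<1$. We consider
\begin{equation}\label{eq}
\begin{cases}
\partial_tu+(-\partial_x^2)^su+V(x)u=f(x)\sigma(t)&\text{in }\Omega\times(0,T),\\
u=0&\text{in }(\R\setminus\Omega)\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega.
\end{cases}
\end{equation}
The real potential $V\in L^\infty(\Omega)$ and the factor $\sigma\in W^{1,\infty}(0,T)$ are known, and $f\in L^2(\Omega)$ is unknown. The measurement is $u$ as an element of $Y=H^1(0,T;L^2(\omega))$. Let $f_n$ be the $n$-th coefficient of $f$ in an orthonormal eigenbasis of $(-\partial_x^2)^s+V$, and define the \emph{noise amplification}
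\begin{equation}\label{Kn}
K_n=\sup\{|f_n|:\ f\in L^2(\Omega),\ \|u\|_Y\le1\}\in(0,\infty].
\end{equation}
By the Riesz theorem, a reconstruction formula $f_n=\langle u,\Theta_n\rangle_Y$ exists exactly when $K_n<\infty$, and $K_n$ is then the least possible norm of $\Theta_n$.

For $V=0$ and $s>1/2$, Garc\'ia, Vidal and Zamorano \cite{GVZ} build such formulas from null controls. They list three directions for improvement: the orders $s\le1/2$, the high-frequency coefficients, and wider classes of nonlocal operators. We show that the third direction helps with the first two, and we determine by how much. Our example is
\begin{equation}\label{V}
V(x)=V_0(x)+\eta\sum_{j\in\mathcal J}e^{-(\log j)^2}\cos(j^2x),\qquad
\mathcal J=\{j\ge1:\ j\equiv0,1,3 \!\!\pmod 6\},
\end{equation}
where $\eta\in\R\setminus\{0\}$ and $V_0$ is any real trigonometric polynomial. These potentials form a dense subset of the real functions in $C^\infty([-1,1])$. Our contributions are the following.

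\begin{enumerate}
\item For the potentials \eqref{V} and all $s\in(1/4,1)$, the equation is null controllable from every $\omega$ in every time. If $\sigma(0)\neq0$, then $K_n\le\exp(n^{1/2+o(1)})$ (Theorem \ref{th1}).

\item Suppose that $\omega$ misses an interval. For every bounded potential, null controllability fails for $s<1/4$, and $\max_{n\le N}K_n\ge\exp(c\sqrt N/\log N)$ for all $s$ and large $N$ (Theorem \ref{th2}(a)).

\item If $V$ is analytic on such an interval, null controllability fails for $s<1/2$, and $\max_{n\le N}K_n\ge\exp(N^{1-o(1)})$ for all $s$ (Theorem \ref{th2}(b)). Thus the gain is due to the potential, and it is present also in the range $s>1/2$ of \cite{GVZ}.

\item For $s>1/4$, $\sigma(0)\ne0$ and sources bounded in $H_0^s(\Omega)$, the potentials \eqref{V} give logarithmic stability with every exponent below $2s$. If $\omega$ misses an interval, no bounded potential gives an exponent above $2s$, and $V=0$ gives none above $s$ (Corollary \ref{cor}).
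\end{enumerate}

An informal count explains these numbers. At precision $e^{-M}$, the nonlocal operator reveals about $M$ low spatial frequencies of the state, each at about $M$ independent times. Hence at most about $N=M^2$ modes can be determined. The potential \eqref{V} attains this count by scattering every high frequency to a low one. Null controllability then requires the dissipation $e^{-TN^{2s}}$ to beat the cost $e^{\sqrt N}$.

\subsection{State of the art}
Reconstruction of sources by controls goes back to Yamamoto \cite{Y} for waves and was developed for the heat equation in \cite{GOT}. The formulas of \cite{GVZ} rest on the null controllability theorem of Biccari and Hern\'andez-Santamar\'ia \cite{BH} for $s>1/2$. The same threshold was found for spectral fractional powers by Micu and Zuazua \cite{MZ} and Miller \cite{Mi}, and it persists in the recent stability estimates of Yu and Li \cite{YL}. For a scalar control, it is the M\"untz condition $\sum1/\lambda_n<\infty$ on the eigenvalues. A recent survey of nonlocal controllability is \cite{CCEM}.

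For $s<1/2$, Koenig \cite{Ko} disproved null controllability with interior controls on the line and the circle, using coherent states. Theorem \ref{th2}(b) adapts his idea. For $s=1/2$ on the circle, Hartmann and Koenig \cite{HK} show that no nonzero analytic state can be steered to zero from a proper arc. Alphonse and Koenig \cite{AK} obtain positive results for $s\le1/2$, but their control sets must be thick at every scale, hence dense. All these negative results concern operators without a potential. Theorem \ref{th1} shows that the obstruction for $s\in(1/4,1/2]$ on the interval disappears under an arbitrarily small smooth perturbation, although $\sum1/\lambda_n$ still diverges.

We borrow several ideas. Lemma \ref{anti} is a quantitative form of the antilocality used in the fractional Calder\'on problem \cite{GSU,RS}; see also \cite{GFR}. Moving high frequencies into an observable band by a known modulation is the principle of structured illumination \cite{Gu}. The passage from narrow spectral windows to parabolic observability is in the spirit of Duyckaerts and Miller \cite{DM}, and we select the window by the maximal term method of Wiman and Valiron \cite{Ha}. The universal lower bound combines Davies' exponential weights \cite{Da} with a dimension count of the kind used in \cite{Ma,KRS}.

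\subsection{Outline of the article}
Section \ref{s2} collects the notation and the preliminary results. Section \ref{s3} states the main results and reduces them to two propositions, which are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} lists what remains open. The appendix constructs a weight used in Section \ref{s4}.

\section{Preliminary results}\label{s2}
\subsection{Functional setting}
We write $\alpha=2s$ and $D=-i\partial_x$. The Fourier transform $\hat v$ is unitary, $\|\cdot\|$ is the norm of $L^2(\R)$, and functions on $\Omega$ are extended by zero. We set $H_0^s(\Omega)=\{v\in H^s(\R):v=0\text{ outside }\Omega\}$. Functions may be complex-valued; the statements for real sources follow by taking real and imaginary parts. The positive constants $c,C$ may depend on $s,V,\omega,T,\sigma$ and on fixed exponents, but not on $f$ or on the large parameters $n,N,m,\mu$.

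\subsection{Fractional Laplacian}
The operator $(-\partial_x^2)^s=|D|^\alpha$ acts, away from the support of $v$, by
\[
|D|^\alpha v(x)=-C_s\int v(y)|x-y|^{-1-\alpha}dy,\qquad C_s>0.
\]
Let $A_0$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form $\int|\xi|^\alpha|\hat v|^2d\xi$ on $H_0^s(\Omega)$, so that $A_0v=(|D|^\alpha v)|_\Omega$. By Kwa\'snicki \cite[Theorem 1 and Proposition 2]{Kw}, its eigenvalues and normalized eigenfunctions satisfy
\begin{equation}\label{kw}
\lambda_n^0=\Big(\frac{n\pi}2-\frac{(1-s)\pi}4\Big)^{\alpha}+O(1/n),\qquad\text{and}\qquad
\sup_n\|\varphi_n^0\|_{L^\infty}<\infty\ \text{ if }s\ge1/4.
\end{equation}
Let $A=A_0+V$, with quadratic form $\mathcal F$, eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and any real orthonormal eigenbasis $\{\varphi_n\}$. Then $|\lambda_n-\lambda_n^0|\le\|V\|_{L^\infty}$.

\begin{lemma}\label{anti}
There are $C$ and $\theta\in(0,1)$ such that, for $v\in D(A)$ and $\xi\in\R$,
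\[
|\hat v(\xi)|\le Ce^{|\xi|}\big(\|v\|_{L^2(\omega)}+\|Av\|_{L^2(\omega)}\big)^\theta\|v\|^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Assume $\|v\|=1$ and $\delta:=\|v\|_{L^2(\omega)}+\|Av\|_{L^2(\omega)}\le1$, the case $\delta>1$ being trivial. After a translation, $(-3r,3r)\subset\omega$ for some $r<1/3$, and $v$ is supported in $[-2,2]$. Put $v_1=v\mathbf 1_{\{|x|\ge3r\}}$ and
\[
g(z)=\int v_1(y)|y|^{-1-\alpha}(1-z/y)^{-1-\alpha}dy=\sum_{k\ge0}\binom{k+\alpha}{k}M_kz^k,\qquad M_k=\int v_1(y)|y|^{-1-\alpha}y^{-k}dy.
\]
This function is holomorphic for $|z|<3r$ and bounded by $C$ for $|z|\le2r$. On $(-3r,3r)$ we have $-C_sg=Av-Vv-|D|^\alpha(v-v_1)$, so $|\int g\phi|\le C\delta\|\phi\|_{H^2}$ for test functions $\phi$ supported there. A mollifier of width $h\le r/2$ gives $|g|\le Ch+C\delta h^{-5/2}$ on $[-r,r]$. Hence $|g|\le C\delta^{2/7}$ on that segment.

By the two-constants theorem, $|g|\le C\delta^\theta$ for $|z|\le r$, with some $\theta>0$. Since $\binom{k+\alpha}k\ge1$, we get $|M_k|\le C\delta^\theta r^{-k}$. Therefore
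\[
\Phi(z)=\int\frac{v_1(y)|y|^{-1-\alpha}y}{y-z}\,dy
\]
is $O(\delta^\theta)$ for $|z|\le r/2$, where it equals $\sum M_kz^k$. It is holomorphic and locally bounded, uniformly in $v$, on the connected set $\mathbb C\setminus([-2,-3r]\cup[3r,2])$. Let $\Gamma_\pm$ be rectangles around $\pm[3r,2]$ in $\{\pm\Re z>0,\ |\Im z|\le1\}$. The two-constants theorem gives $|\Phi|\le C\delta^\theta$ on $\Gamma_\pm$, with a smaller $\theta$. The lemma follows from $\|v-v_1\|\le\delta$ and
\[
\int v_1(y)e^{-i\xi y}dy=-\frac1{2\pi i}\sum_\pm\oint_{\Gamma_\pm}\Phi(z)z^{-1}(\pm z)^{1+\alpha}e^{-i\xi z}dz.\qedhere
\]
\end{proof}

We shall also use an analytic modification of the symbol $|\xi|^\alpha$. Let $\kappa(z)=\exp(1-\cosh z)$. Then $\kappa(0)=1$ and
\begin{equation}\label{kappa}
|\kappa(z)|\le\exp\big(1-\tfrac12\cosh\Re z\big)\qquad\text{for }|\Im z|\le1.
\end{equation}
For $m\ge1$, define $a_m(\xi)=\big(\xi^2+m^2\kappa(\xi/m)\big)^s$, and $r_m(\xi)=a_m(\xi)-|\xi|^\alpha$ for real $\xi$.

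\begin{lemma}\label{symbol}
There is $b\in(0,1/4)$ such that $a_m$ is even and holomorphic in $S_m=\{|\Im\xi|<2bm\}$, where $\Re a_m\ge0$ and $|a_m(\xi)|=|\xi^2+O(m^2)|^s$. Moreover,
\begin{equation}\label{rm}
0\le r_m(\xi)\le m^\alpha\kappa(\xi/m)^s,\qquad\xi\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The function $z^2+\kappa(z)$ is positive on $\R$. By \eqref{kappa}, it has positive real part when $|\Re z|\ge2$ and $|\Im z|\le1$. By compactness it has positive real part in a strip, where we take the principal power. Inequality \eqref{rm} is the subadditivity of $t\mapsto t^s$.
\end{proof}

Let $p$ be holomorphic and of polynomial growth in $S_m$, and let $y=\pm bm$. If $v$ and $e^{yx}v$ lie in some Sobolev space on $\R$, the Paley--Wiener theorem gives
\begin{equation}\label{conj}
e^{yx}p(D)v=p(D+iy)(e^{yx}v).
\end{equation}

\subsection{Nonlocal heat equation}
For $f\in L^2(\Omega)$ we put
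\[
w(t)=e^{-tA}f=\sum_nf_ne^{-\lambda_nt}\varphi_n,\qquad \obs f=\|w\|_{L^2(\omega\times(0,T))}.
\]
The equation is \emph{null controllable} from $\omega$ in time $T$ if every $y_0\in L^2(\Omega)$ is driven to $y(T)=0$ by $y'+Ay=h\mathbf 1_\omega$ for some $h\in L^2(\omega\times(0,T))$. By duality \cite[Theorem 2.44]{Co}, this is equivalent to
\begin{equation}\label{obs}
\|e^{-TA}f\|\le C\obs f\qquad\text{for all }f\in L^2(\Omega).
\end{equation}
Adding a constant to $V$ preserves the form \eqref{V} and the eigenfunctions, and changes $\obs f$ by a bounded factor. When estimating $\obs f$ we therefore assume $V\ge1$. Then $\lambda_n\ge1$, $\lambda_n\asymp n^\alpha$, and $\mathcal F(v)\asymp\|v\|_{H^s}^2$.

\subsection{Volterra integral equations}
Duhamel's formula gives $u=\mathcal Kw:=\int_0^t\sigma(t-\tau)w(\tau)d\tau$, and so
\[
u_t=\sigma(0)w+\int_0^t\sigma'(t-\tau)w(\tau)d\tau.
\]
If $\sigma(0)\ne0$, this is a Volterra equation of the second kind for $w$, boundedly solvable in $L^2(0,T;L^2(\omega))$. Consequently,
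\begin{equation}\label{volt}
\|u\|_Y\le C\obs f,\qquad\text{and}\qquad \obs f\le C\|u\|_Y\ \text{ if }\sigma(0)\neq0.
\end{equation}

\section{Main results}\label{s3}
Our first theorem extends the range of the control-based reconstruction.

\begin{theorem}\label{th1}
Let $s\in(1/4,1)$ and let $V$ be of the form \eqref{V}. Let $\omega\subset\Omega$ be open and nonempty, and let $T>0$.
\begin{enumerate}
\item[(a)] The equation is null controllable from $\omega$ in time $T$.
\item[(b)] Let $\sigma\in W^{1,\infty}(0,T)$ with $\sigma(0)\ne0$. There are $\Theta_n\in Y$ such that $f_n=\langle u,\Theta_n\rangle_Y$ for all $f\in L^2(\Omega)$ and, for every $q>1/2$,
\[
\|\Theta_n\|_Y=K_n\le C_q\exp(n^q),\qquad n\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\gamma<1$ with $1/2<\alpha\gamma<q$. Proposition \ref{upper} below gives $|f_n|\le Ce^{\lambda_n^\gamma}\obs f$ for all $n$. Since $\sum_ne^{2\lambda_n^\gamma-2T\lambda_n}<\infty$, inequality \eqref{obs} holds. Part (b) follows from $\lambda_n\asymp n^\alpha$, \eqref{volt} and the Riesz theorem.
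\end{proof}

\begin{remark}\rm
A formula can be computed from a null control, as in \cite{GVZ}. By (a) there is a real $h_n$ such that the solution of $-\phi'+A\phi=h_n\mathbf 1_\omega$, $\phi(T)=\varphi_n$, has $\phi(0)=0$. If $\sigma(0)\neq0$, the operator $\mathcal K:L^2(\omega\times(0,T))\to Y$ is bounded below, so $\mathcal K^*\theta_n=h_n$ has a solution. Testing the equation for $\phi$ with $w$ gives $f_n=-e^{\lambda_nT}\langle u,\theta_n\rangle_Y$.
\end{remark}

The second theorem shows that no bounded potential does essentially better.

\begin{theorem}\label{th2}
Let $s\in(0,1)$, $T>0$, $\sigma\in W^{1,\infty}(0,T)$, and let $V\in L^\infty(\Omega)$ be real. Assume that $\Omega\setminus\omega$ contains a nonempty open interval $I$.
\begin{enumerate}
\item[(a)] For all large $N$,
\[
\max_{n\le N}K_n\ge\exp\Big(c\,\frac{\sqrt N}{\log N}\Big).
\]
If $s<1/4$, the equation is not null controllable from $\omega$ in time $T$.
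\item[(b)] Assume also that $V$ is real-analytic on $I$. Then $\max_{n\le N}K_n\ge\exp(N^q)$ for every $q<1$ and all large $N$. If $s<1/2$, the equation is not null controllable from $\omega$ in time $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E(N)=\sqrt N/\log N$ in case (a), and $E(N)=N^{q'}$ with any $q'\in(0,1)$ in case (b). For all large $N$, Proposition \ref{lower} below provides $f^N\in H_0^s(\Omega)$ with
\begin{equation}\label{fN}
\|f^N\|=1,\qquad\mathcal F(f^N)\le CN^\alpha,\qquad\obs{f^N}\le e^{-cE(N)}.
\end{equation}
Jensen's inequality gives $\|e^{-TA}f^N\|\ge e^{-T\mathcal F(f^N)}\ge e^{-CTN^\alpha}$. Thus \eqref{obs} fails whenever $E(N)/N^\alpha\to\infty$, which proves both statements on controllability.

Next take $f=f^{\lfloor c_1N\rfloor}$ with $c_1$ small. Then $\sum_{n>N}|f_n|^2\le\mathcal F(f)/\lambda_{N+1}\le1/2$, so $|f_n|\ge(2N)^{-1/2}$ for some $n\le N$. By \eqref{volt}, $K_n\ge cN^{-1/2}e^{cE(N)}$. In case (b) we choose $q'>q$.
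\end{proof}

Under the assumptions of both theorems, $\log\log\max_{n\le N}K_n\sim\frac12\log N$. For the whole source, the consequence is as follows.

\begin{corollary}\label{cor}
Consider the estimate
\begin{equation}\label{stab}
\|f\|\le C\big(\log(1/\delta)\big)^{-p}\qquad\text{whenever }f\in H_0^s(\Omega),\ \|f\|_{H^s}\le1,\ \|u\|_Y\le\delta\le\tfrac12.
\end{equation}
Under the assumptions of Theorem \ref{th1}(b), it holds for every $p<2s$. Under those of Theorem \ref{th2}(a), it fails for every $p>2s$. Under those of Theorem \ref{th2}(b), it fails for every $p>s$.
\end{corollary}

\begin{proof}
Theorem \ref{th1} gives $\|f\|^2\le CNe^{2N^q}\delta^2+CN^{-2s}$. For small $\delta$, the choice $N=\lfloor(\frac12\log(1/\delta))^{1/q}\rfloor$ yields \eqref{stab} with $p=s/q$, for any $q>1/2$. Conversely, \eqref{stab} applied to $cN^{-s}f^N$ gives $N^{-s}\le CE(N)^{-p}$ for all large $N$.
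\end{proof}

\section{Observability through the potential}\label{s4}
In this section $s\in(1/4,1)$, and $V$ is defined on all of $\R$ by \eqref{V}. We write $V=\sum_\tau V_\tau e^{i\tau x}$, where $\sum_\tau|V_\tau|<\infty$.

\subsection{Low frequencies of a spectral cluster}
We first show that a function whose spectrum for $A$ lies close to $\mu^\alpha$ has a visible part at spatial frequencies of size $\sqrt\mu$. To treat a whole cluster of eigenvalues at once, we use $\ell^2$-valued functions and replace the eigenvalue by an operator on $\ell^2$. Such an operator acts pointwise in $x$ and commutes with $V$ and with Fourier multipliers.

\begin{proposition}\label{cluster}
Let $0<\eps<\min\{1/10,(\alpha-1/2)/6\}$. The following holds for all large $\mu$. Let $B$ be an operator on $\ell^2$ with $\|B\|\le\Delta:=\mu^{\alpha-1/2-3\eps}$. Let $\bv=(v_k)_{k\ge0}\in L^2(\Omega;\ell^2)$, with $v_k\in D(A)$, satisfy $(A-\mu^\alpha)\bv=B\bv$. Then
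\[
\|\hat\bv\|_{L^2(|\xi|\le10\sqrt\mu)}\ge e^{-\mu^\eps}\|\bv\|.
\]
\end{proposition}

\begin{proof}
Suppose that $\|\bv\|=1$ and that the inequality fails. Set
\[
R=\sqrt\mu,\qquad m=\mu^{1/2-\eps},\qquad\beta=e^{-(\log R)^2},\qquad\Omega'=\{|x|<1-\mu^{-1/2+2\eps}\}.
\]
We call a quantity \emph{negligible} if it is $O(e^{-c\mu^\eps})$. A negligible quantity is $o(\beta)$, even after multiplication by a power of $\mu$. All estimates as $\mu\to\infty$ are uniform in $B$ and $\bv$, and $\Delta\to\infty$.

For $\zeta\in\R$ let $P_\zeta=\kappa((D-\zeta)/m)$, and put $\bv_\pm=P_{\pm\mu}\bv$. Since $R/m=\mu^\eps$, the norm of $P_\zeta P_{\zeta'}$ is negligible when $|\zeta-\zeta'|\ge R/4$. By \eqref{rm} and our assumption, $r_m(D)\bv$ and $r_m(\mu)$ are negligible, and so is $P_\zeta\bv$ for $|\zeta|\le7R$.

\medskip\noindent\emph{Step 1. A parametrix.} We claim that, for $\xi\in S_m$ with $\Re\xi\ge0$,
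\begin{equation}\label{ell}
|a_m(\xi)-a_m(\mu)|\ge c|\xi-\mu|(\mu+|\xi|)^{\alpha-1}.
\end{equation}
In the convex region where $|\xi-\mu|\le\mu/2$, the derivative $a_m'$ differs negligibly from $\alpha\xi^{\alpha-1}$. Thus $\Re a_m'\ge c\mu^{\alpha-1}$, which gives \eqref{ell} there. Elsewhere $|\xi|\le0.6\mu$ or $|\xi|\ge1.4\mu$, and \eqref{ell} follows from $|a_m(\xi)|=|\xi^2+O(m^2)|^s$.

Define the even function
\[
G(\xi)=\frac{\big(1-\kappa((\xi-\mu)/m)\big)\big(1-\kappa((\xi+\mu)/m)\big)}{a_m(\xi)-a_m(\mu)}.
\]
We have $|1-\kappa((\xi-\mu)/m)|\le C|\xi-\mu|/(m+|\xi-\mu|)$ in $S_m$. By \eqref{ell}, $G$ is holomorphic in $S_m$ and
\begin{equation}\label{G}
|G(\xi)|\le C\frac\mu m(\mu+|\xi|)^{-\alpha}\le\frac{C\mu^{-2\eps}}\Delta.
\end{equation}
Also, $\mu^\alpha G(\xi)=-1+o(1)$ uniformly for real $|\xi|\le10R$. The operator $Q=G(D)(B-V)$ has norm at most $C\mu^{-2\eps}$ on $L^2(\R;\ell^2)$. We can therefore define $\bz$ by
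\begin{equation}\label{z}
\bz=\bv_++\bv_-+Q\bz,
\end{equation}
and we have $\|\bz\|\le C$ and $\|Q\bz\|=o(1)$.

\medskip\noindent\emph{Step 2. Comparison of $\bv$ and $\bz$ in the interior.} The distribution $\bg=|D|^\alpha\bv-(\mu^\alpha+B-V)\bv$ vanishes in $\Omega$ and has $H^{-\alpha}$ norm at most $C\mu^\alpha$. Let $\psi_0$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. Put
\[
\bg_\pm=\psi_0(m(\pm x-1))\bg,\qquad E_\pm(x)=e^{bm(1\mp x)}.
\]
Then $\bg=\bg_++\bg_-$. The cutoffs, and their products with $E_\pm$, have $C^2$ norm $O(m^2)$. Hence $\bg_\pm$ and $E_\pm\bg_\pm$ have $H^{-\alpha}$ norm $O(\mu^3)$. We apply $G(D)$ to the identity
\[
(a_m(D)-a_m(\mu))\bv=(B-V)\bv+\bg_++\bg_-+(r_m(D)-r_m(\mu))\bv
\]
and subtract \eqref{z}. Up to a negligible error in $L^2(\R;\ell^2)$, we obtain
\[
\bv-\bz=\mathbf e_++\mathbf e_-,\qquad\mathbf e_\pm=\sum_{k\ge0}Q^kG(D)\bg_\pm.
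\]
By \eqref{conj} and \eqref{G}, $\|E_\pm G(D)\bg_\pm\|\le C\mu^4$ and $\|E_\pm Q\bu\|\le C\mu^{-2\eps}\|E_\pm\bu\|$. By \eqref{conj} and \eqref{kappa}, $\|E_\pm P_\zeta\bu\|\le C\|E_\pm\bu\|$. Thus $E_\pm\mathbf e_\pm$ and $E_\pm P_\zeta\mathbf e_\pm$ have norm $O(\mu^4)$. Since $E_\pm\ge e^{b\mu^\eps}$ on $\Omega'$,
\begin{equation}\label{local}
\bv-\bz\ \text{ and }\ P_\zeta(\bv-\bz)\ \text{ are negligible in }L^2(\Omega'),\text{ uniformly in }\zeta\in\R.
\end{equation}
Together with \eqref{z}, this gives $\bv=\bv_++\bv_-+o(1)$ and $\bv_\pm=P_{\pm\mu}\bz+o(1)=P_{\pm\mu}^2\bv+o(1)$ in $L^2(\Omega')$. Therefore
\begin{equation}\label{split}
\bv=P_\mu^2\bv+P_{-\mu}^2\bv+o(1)\qquad\text{in }L^2(\Omega').
\end{equation}

\noindent\emph{Step 3. Multiple scattering is small.} Lemma \ref{weight} in the appendix provides a function $W:\R\to[\beta,C]$ such that
\begin{equation}\label{W}
\sum_\tau|V_\tau|W(\xi-\tau)\le CW(\xi),\qquad W\ge c\ \text{ if }\big||\xi|-\mu\big|\le R/2,\qquad W\le C\beta\ \text{ if }|\xi|\le10R.
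\end{equation}
Define $[\bu]=\sup_\xi W(\xi)^{-1}\|\hat\bu\|_{L^2(\xi-m,\xi+m)}$, which is finite for every $\bu\in L^2$. The first property in \eqref{W} gives $[V\bu]\le C[\bu]$, and so $[Q\bu]\le C\mu^{-2\eps}[\bu]$ by \eqref{G}. The second gives $[\bv_\pm]\le C$, because the symbol of $P_{\pm\mu}$ is negligible at distance $R/4$ or more from $\pm\mu$. Hence \eqref{z} yields $[\bz]\le C$ and $[Q\bz]\le C\mu^{-2\eps}$.

Let $|\zeta|\le7R$, and cover $\R$ by the intervals of length $2m$ centered at $\zeta+2km$, $k\in\mathbb Z$. The third property in \eqref{W} and the decay of $\kappa$ give $\|P_\zeta\bu\|\le C\beta[\bu]$. In particular,
\[
\|P_\zeta V\bz\|\le C\beta,\qquad\|P_\zeta VQ\bz\|=o(\beta).
\]
We now apply $\mu^\alpha P_\zeta$ to \eqref{z}. The terms $P_\zeta\bv_\pm$ are negligible. Moreover, $\mu^\alpha G=-1+o(1)$ for $|\xi|\le10R$, and the symbol of $P_\zeta$ is negligible elsewhere. Thus
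\[
\mu^\alpha P_\zeta\bz=P_\zeta V\bz-BP_\zeta\bz+o\big(\beta+\Delta\|P_\zeta\bz\|\big).
\]
Since $\Delta=o(\mu^\alpha)$, we first get $\mu^\alpha\|P_\zeta\bz\|\le C\beta$, and then
\begin{equation}\label{born}
\mu^\alpha P_\zeta\bz=P_\zeta V(\bv_++\bv_-)+o(\beta)\qquad\text{in }L^2(\R;\ell^2).
\end{equation}

\noindent\emph{Step 4. Separating the two directions.} We use that $\{0,1,3\}$ has no reflection symmetry modulo $6$. Let $k$ be an integer nearest to $2R$. Choose $j$ with $|j-R|\le3$ and, modulo $6$,
\[
j\equiv1\ \text{ if }k\equiv0,3;\qquad j\equiv3\ \text{ if }k\equiv1;\qquad j\equiv0\ \text{ if }k\equiv2,4,5.
\]
Then $j\in\mathcal J$ and $k-j\notin\mathcal J$, so $|2R-j-l|\ge1/2$ for every $l\in\mathcal J$. Since $2\mu-j^2=(2R-j)^2-2(R-j)^2$, we deduce
\[
|2\mu-j^2-l^2|\ge\tfrac12(R-3)-18\ge R/4.
\]
Put $\zeta=\mu-j^2$, so that $|\zeta|\le7R$. It follows that every frequency $\tau$ of $V$ satisfies $|\zeta-\tau+\mu|\ge R/4$. Also, $|\zeta-\tau-\mu|=|j^2+\tau|\ge R/4$ unless $\tau=-j^2$. As $P_\zeta e^{i\tau x}=e^{i\tau x}P_{\zeta-\tau}$, identity \eqref{born} becomes
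\[
\mu^\alpha P_\zeta\bz=V_{-j^2}\,e^{-ij^2x}P_\mu^2\bv+o(\beta),\qquad|V_{-j^2}|=\tfrac12|\eta|e^{-(\log j)^2}\ge c\beta.
\]
The left side is negligible in $L^2(\Omega')$, by \eqref{local} and because $P_\zeta\bv$ is negligible. Hence $P_\mu^2\bv=o(1)$ in $L^2(\Omega')$. The frequencies of $V$ are symmetric about $0$, so the same argument with $-\zeta$ applies to $P_{-\mu}^2\bv$. By \eqref{split}, $\|\bv\|_{L^2(\Omega')}=o(1)$.

\medskip\noindent\emph{Step 5. The boundary layer.} Let $\Pi$ be the spectral projection of $A_0$ for $[\mu^\alpha-4\Delta,\mu^\alpha+4\Delta]$. Since $\|(A_0-\mu^\alpha)\bv\|\le2\Delta$, we have $\|\bv-\Pi\bv\|\le1/2$. By \eqref{kw}, the rank of $\Pi$ is at most $C(1+\Delta\mu^{1-\alpha})\le C\mu^{1/2-3\eps}$. The uniform bound in \eqref{kw} and the Cauchy--Schwarz inequality then give $|\Pi\bv(x)|^2\le C\mu^{1/2-3\eps}$. As $|\Omega\setminus\Omega'|=2\mu^{-1/2+2\eps}$, we obtain $\|\Pi\bv\|_{L^2(\Omega\setminus\Omega')}^2\le C\mu^{-\eps}$. Altogether $\|\bv\|\le1/2+o(1)$, a contradiction.
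\end{proof}

\subsection{Extracting a cluster from the measurement}
We now isolate a cluster by a filter in time, and read its low frequencies with Lemma \ref{anti}.

\begin{proposition}\label{upper}
Let $1/(2\alpha)<\gamma<1$, and normalize $V\ge1$. Then, for all $f\in L^2(\Omega)$,
\[
\sup_k|f_k|e^{-\lambda_k^\gamma}\le C\obs f.
\]
\end{proposition}

\begin{proof}
Let $f\neq0$. The supremum is attained at some index $n$, and we write $\lambda=\lambda_n=\mu^\alpha$. Fix $\eps$ as in Proposition \ref{cluster}, with $1/2+6\eps<\alpha\gamma$. Steps 1--3 treat large $\mu$, and Step 4 treats bounded $\mu$.

\medskip\noindent\emph{Step 1. The maximal term.} Let $t_0=\gamma\lambda^{\gamma-1}$. By concavity, $\lambda_k^\gamma\le\lambda^\gamma+t_0(\lambda_k-\lambda)$. After multiplying $f$ by a constant, we thus have
\[
|f_k|e^{-t_0\lambda_k}\le|f_n|e^{-t_0\lambda}=1\qquad\text{for all }k.
\]
The supremum equals $e^{-(1-\gamma)\lambda^\gamma}$. Suppose, for a contradiction, that $\delta:=\obs f<e^{-(1-\gamma)\mu^{\alpha\gamma}}$.

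Fix a nonnegative $\psi\in C_c^\infty(1,2)$ with integral $1$, and set
\[
g=\int\psi(\tau)w(t_0+\tau/\lambda)d\tau,\qquad X=e^{-A/\lambda}.
\]
Then $|g_n|\ge e^{-2}$ and $|g_k|\le e^{-\lambda_k/\lambda}$, so $\|g\|\le C\sqrt\mu$. Let $L=\lceil\mu^{1/2+6\eps}\rceil$. For large $\mu$ we have $t_0+(3L+2)/\lambda<T$. For $0\le l\le3L$,
\[
X^lg=\int\psi(\tau)w\Big(t_0+\frac{l+\tau}\lambda\Big)d\tau,\qquad AX^lg=\lambda\int\psi'(\tau)w\Big(t_0+\frac{l+\tau}\lambda\Big)d\tau.
\]
Consequently,
\begin{equation}\label{Xl}
\|X^lg\|_{L^2(\omega)}+\|AX^lg\|_{L^2(\omega)}\le C\lambda^{3/2}\delta,\qquad0\le l\le3L.
\end{equation}

\noindent\emph{Step 2. The filter.} The operator $Z=1-eX$ has spectrum in $[-2,2]$, and $Z\varphi_n=0$. Let $d=\frac14\mu^{-1/2-3\eps}$ and $k_0=\lceil\mu^{2\eps}\rceil$. With $T_L$ the Chebyshev polynomial of degree $L$, put
\[
p_k(z)=\Big(\frac z{2d}\Big)^k\,\frac{T_L\big(1+(d^2-z^2)/2\big)}{T_L(1+d^2/2)},\qquad k\ge0.
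\]
Then $p_0(0)=1$, and $|p_k|\le2^{-k}$ on $[-d,d]$. We have $T_L(1+d^2/2)\ge\frac12e^{Ld/2}$ and $Ld\ge\mu^{3\eps}/4$. Hence, for large $\mu$,
\begin{equation}\label{stop}
|p_k(z)|\le2d^{-k_0}e^{-Ld/2}\le e^{-\mu^{2\eps}}\qquad\text{if }d\le|z|\le2\text{ and }k\le k_0.
\end{equation}
For $k\le k_0$, the polynomial $y\mapsto p_k(1-ey)$ has degree at most $3L$ and is bounded by $1$ on $[0,1]$. By Bernstein's growth lemma and Cauchy's estimates, the sum of the moduli of its coefficients is at most $C^L$. So \eqref{Xl} shows that $\tilde v_k=p_k(Z)g$ satisfies
\[
\|\tilde v_k\|\le C\sqrt\mu,\qquad\|\tilde v_k\|_{L^2(\omega)}+\|A\tilde v_k\|_{L^2(\omega)}\le C^L\lambda^{3/2}\delta\le e^{-c\mu^{\alpha\gamma}}.
\]
Since $\alpha\gamma>1/2$, Lemma \ref{anti} gives
\begin{equation}\label{low}
\|\widehat{\tilde v_k}\|_{L^2(|\xi|\le10\sqrt\mu)}\le e^{-\sqrt\mu},\qquad k\le k_0.
\end{equation}

\noindent\emph{Step 3. The cluster.} Define $v_k=\mathbf 1_{[-d,d]}(Z)p_k(Z)g$ for all $k\ge0$, and $\bv=(v_k)$. Then $v_k\in D(A)$, $\|v_k\|\le C2^{-k}\sqrt\mu$, and $\|\bv\|\ge|g_n|\ge e^{-2}$. For $k\le k_0$, \eqref{stop} gives $\|v_k-\tilde v_k\|\le C\sqrt\mu\,e^{-\mu^{2\eps}}$. Together with \eqref{low}, these bounds imply
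\begin{equation}\label{small}
\|\hat\bv\|_{L^2(|\xi|\le10\sqrt\mu)}\le e^{-c\mu^{2\eps}}.
\end{equation}
On the other hand, $Zv_k=2d\,v_{k+1}$ and $A-\lambda=-\lambda\log(1-Z)$. If $S$ is the backward shift on $\ell^2$, then
\[
(A-\mu^\alpha)\bv=B\bv,\qquad B=\lambda\sum_{l\ge1}\frac{(2dS)^l}l,\qquad\|B\|\le4d\lambda=\mu^{\alpha-1/2-3\eps}.
\]
Thus \eqref{small} contradicts Proposition \ref{cluster}. This proves the estimate, with $C=1$, whenever $n$ is larger than some $n_0$ independent of $f$.

\medskip\noindent\emph{Step 4. Low modes.} Suppose that no constant works when the supremum is attained at an index $n\le n_0$. Then there are a fixed $n$ and a sequence $f^i$ with
\[
|f_k^i|\le e^{\lambda_k^\gamma}\ \text{ for all }k,\qquad|f_n^i|=e^{\lambda_n^\gamma},\qquad\obs{f^i}\to0.
\]
Along a subsequence, $f_k^i\to f_k^\infty$ for each $k$. By dominated convergence, $e^{-tA}f^i$ converges in $C^1([T/2,T];L^2(\Omega))$ to $w^\infty(t)=\sum f_k^\infty e^{-\lambda_kt}\varphi_k$. This function vanishes on $\omega\times[T/2,T]$, and so does $Aw^\infty=-\partial_tw^\infty$. Lemma \ref{anti} gives $w^\infty(T)=0$, which contradicts $f_n^\infty\ne0$.
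\end{proof}

\section{Almost invisible sources}\label{s5}
It remains to construct the sources used in Theorem \ref{th2}. Here $s\in(0,1)$ and $V\ge1$. We fix $x_0$ and $d>0$ with $[x_0-3d,x_0+3d]\subset I$.

\begin{proposition}\label{lower}
For all large $N$ there is $f^N\in H_0^s(\Omega)$ satisfying \eqref{fN} with $E(N)=\sqrt N/\log N$. If $V$ is real-analytic on $I$, the same holds with $E(N)=N^q$, for each fixed $q\in(0,1)$.
\end{proposition}

In both cases we compare the equation with the one in which $a_m(D)$ replaces $|D|^\alpha$. The modified equation transmits only $e^{-cm}$ across a fixed distance. We choose the source so that the difference $r_m(D)$ is equally small along the solution.

\subsection{Bounded potentials}
\begin{proof}[Proof of the first assertion]
Let $m=\lfloor c_0\sqrt N/\log N\rfloor$, where $c_0>0$ will be small. Define $\mathcal Rv=(r_m(D)v)|_\Omega$ and $A'=A+\mathcal R$. By \eqref{rm}, $0\le\mathcal R\le m^\alpha$. The form of $A'$ is
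\[
\mathcal F'(v)=\int a_m|\hat v|^2d\xi+\int V|v|^2dx.
\]
Let $H_N$ be the $N$-dimensional space spanned by the first $N$ Dirichlet sine functions of $(x_0-d,x_0+d)$. For $g\in H_N$ with $\|g\|=1$ we have $\|g'\|\le CN$, so $\mathcal F'(g)\le CN^\alpha$. Put $z(t)=e^{-tA'}g$.

\medskip\noindent\emph{Step 1. Localization.} Let $y=\pm bm$ and $z_y=e^{y(x-x_0)}z\in H_0^s(\Omega)$. By \eqref{conj} and Lemma \ref{symbol}, for $t>0$,
\[
\frac12\frac d{dt}\|z_y\|^2=-\int\Re a_m(\xi+iy)|\widehat{z_y}|^2d\xi-\int V|z_y|^2dx\le0.
\]
Thus $\|z_y(t)\|\le e^{bmd}$. Since $|x-x_0|\ge2d$ on $\omega$,
\begin{equation}\label{davies}
\|z(t)\|_{L^2(\omega)}\le2e^{-bmd},\qquad t\ge0.
\end{equation}

\noindent\emph{Step 2. The operator $\mathcal R$ almost has small rank.} Let $M=2m\log m$. For $|\xi|>M$, \eqref{rm} gives $r_m(\xi)\le m^\alpha e^{s-sm^2/2}$. In the formula
\[
\mathcal Rv(x)=(2\pi)^{-1/2}\int e^{ix\xi}r_m(\xi)\hat v(\xi)d\xi,
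\]
we discard the region $|\xi|>M$ and replace $e^{ix\xi}$ by its Taylor polynomial with $k=\lceil10M\rceil$ terms. For $|x|\le1$ and $|\xi|\le M$, the Taylor remainder is at most $M^k/k!\le e^{-k}$. For large $m$ we obtain an operator $\mathcal R_1$ with
\[
\operatorname{rank}\mathcal R_1\le Cm\log m,\qquad\|\mathcal R-\mathcal R_1\|\le e^{-m}.
\]

\noindent\emph{Step 3. Counting conditions.} Let $t_i=(3/2)^iN^{-\alpha}$, $i\geq0$. At most $C\log N$ of the intervals $[t_i,t_{i+1}]$ are needed to cover $[t_0,t_0+T]$. For each of them we impose
\[
\mathcal R_1\partial_t^lz(t_i)=0,\qquad0\le l<m.
\]
These are at most $Cm^2\log m\log N\le Cc_0^2N$ linear conditions on $g\in H_N$. For small $c_0$, they have a solution with $\|g\|=1$.

The function $z$ is holomorphic in $\Re t>0$, with $\|z(t)\|\le1$. The Schwarz lemma in the disc $|t-t_i|<t_i$ gives $\|\mathcal R_1z(t)\|\le2^{-m}\|\mathcal R_1\|$ on $[t_i,t_{i+1}]$. Therefore $\|\mathcal Rz(t)\|\le e^{-cm}$ on $[t_0,t_0+T]$.

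Take $f=z(t_0)$. Since $z'+Az=-\mathcal Rz$, Duhamel's formula gives $\|e^{-tA}f-z(t_0+t)\|\le Te^{-cm}$ for $0\le t\le T$. With \eqref{davies}, this yields $\obs f\le Ce^{-cm}$. Finally, $\mathcal F(f)\le\mathcal F'(f)\le\mathcal F'(g)\le CN^\alpha$, and $\|f\|\ge e^{-t_0\mathcal F'(g)}\ge c$ by Jensen's inequality. We set $f^N=f/\|f\|$.
\end{proof}

\subsection{Locally analytic potentials}
\begin{proof}[Proof of the second assertion]
A compactly supported Gevrey function of order $p>1$ has Fourier transform $O(e^{-c|\xi|^{1/p}})$. We use cutoffs of an order $p\in(1,1/q)$. Multiplying $V$ by such a cutoff, we obtain $\tilde V\ge0$ on $\R$, equal to $V$ for $|x-x_0|\le2d$, whose Fourier transform is integrable against $e^{|\xi|^q}$. Let $\chi_0$ be such a cutoff, supported in $|x-x_0|\le d$, with $\|\chi_0\|=1$. Set
\[
f^N=\chi_0e^{iNx},\qquad m=N^q,\qquad H=a_m(D)+\tilde V,\qquad z(t)=e^{-tH}f^N\in L^2(\R).
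\]
Clearly $\|f^N\|=1$ and $\mathcal F(f^N)\le CN^\alpha$.

Consider the norms $\|e^{|\xi-N|^q}\hat v\|$ and $\|e^{\pm bm(x-x_0)}v\|$. In each of them $e^{-ta_m(D)}$ is a contraction; for the last two this follows from \eqref{conj} and $\Re a_m\ge0$. Multiplication by $\tilde V$ is bounded in each, uniformly in $N$; for the first this follows from Young's inequality and the subadditivity of $|\cdot|^q$. By the Dyson series, $e^{-tH}$ is uniformly bounded in these norms for $0\le t\le T$. Applying this to $f^N$ and to $Hf^N$, we find
\begin{equation}\label{two}
\|e^{|\xi-N|^q}\hat z(t)\|\le C,\qquad\|e^{\pm bm(x-x_0)}z(t)\|+\|e^{\pm bm(x-x_0)}\partial_tz(t)\|\le CN^2e^{bmd}.
\end{equation}

The first bound shows that $\hat z$ has $L^2$ norm $O(e^{-cm})$ on $|\xi|\le N/2$. On $|\xi|>N/2$, \eqref{rm} gives $r_m\le e^{-m}$. Hence $\|r_m(D)z\|\le Ce^{-cm}$. Let $\chi\in C_c^\infty(x_0-2d,x_0+2d)$ equal $1$ for $|x-x_0|\le3d/2$, and put $z_1=(1-\chi)z$. By \eqref{two},
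\[
\|z_1\|+\|\partial_tz_1\|\le Ce^{-cm},\qquad\|z_1\|_{H^4}\le CN^4.
\]
Interpolation gives $\|z_1\|_{H^2}\le Ce^{-cm}$. Now $\chi z\in D(A)$ and, in $\Omega$,
\[
(\partial_t+A)(\chi z)=-r_m(D)z-(\partial_t+|D|^\alpha+\tilde V)z_1.
\]
The right side is $O(e^{-cm})$ in $L^2$, and $\chi z(0)=f^N$. By Duhamel's formula, $\|e^{-tA}f^N-\chi z(t)\|\le Ce^{-cm}$. Since $\chi=0$ on $\omega$, we conclude that $\obs{f^N}\le Ce^{-cN^q}$.
\end{proof}

\section{Conclusion}\label{s6}
On the interval, the restriction $s>1/2$ behind the control-based reconstruction depends on the medium as well as on the order of the diffusion. An arbitrarily small smooth potential lowers it to $s>1/4$ and reduces the noise amplification to $\exp(n^{1/2+o(1)})$. When the observation region misses an interval, no bounded potential improves either exponent.

Three questions remain. We do not decide null controllability at $s=1/4$, where the factor $\log N$ in Theorem \ref{th2}(a) matters. For $s\le1/4$, our lower bound does not exclude that each $K_n$ is finite for some potential; for $s<1/4$ it excludes null controllability of the whole equation. Finally, our estimates are asymptotic, and we have not studied from which mode on the gain is visible numerically.

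\appendix
\section{Construction of the weight}
\begin{lemma}\label{weight}
Let $V$ be of the form \eqref{V}, $R=\sqrt\mu$ and $\beta=e^{-(\log R)^2}$. For large $\mu$ there is a function $W:\R\to[\beta,C]$ satisfying \eqref{W}, with constants independent of $\mu$.
\end{lemma}

\begin{proof}
Let $\rho(\xi)=(1+|\xi|)^{-1/2}\exp(-\frac14\log^2(1+|\xi|))$. This function is even, decreasing in $|\xi|$, and rapidly decaying. For $t>0$,
\begin{equation}\label{logder}
|(\log\rho)'(t)|\le C\frac{\log(e+t)}{e+t},
\end{equation}
and the right side is decreasing. Hence $\rho(\xi')\asymp\rho(\xi)$ when $|\xi'-\xi|\le11\sqrt{|\xi|}$. We also have $e^{-(\log j)^2}\asymp j\rho(j^2)$ and $\beta\asymp R\rho(\mu)$.

First, $\rho*\rho\le C\rho$. By symmetry it suffices to integrate $\rho(\xi-y)\rho(y)$ over $|y|\le|\xi-y|$. There we claim that $\rho(\xi-y)\le(e+|y|)^C\rho(\xi)$. This is clear if $|\xi-y|\ge|\xi|$. Otherwise we integrate \eqref{logder} over $[|\xi-y|,|\xi|]$, which has length at most $|y|$ and lies in $[|y|,\infty)$. The claim suffices, because $(e+|y|)^C\rho(y)$ is integrable.

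Next, let $\nu=\sum_\tau|V_\tau|\delta_\tau$ and $\rho_R=\rho*\mathbf 1_{[-R,R]}$. We show that
\begin{equation}\label{nu}
\nu([\xi-R,\xi+R])\le C(\rho_R(\xi)+\beta).
\end{equation}
If $[\xi-R,\xi+R]$ contains a frequency $\pm j^2$ with $j\le R$, it contains an interval of length $j/2$ with that endpoint. The integral of $\rho$ over this interval is comparable to $e^{-(\log j)^2}$, and the intervals for distinct frequencies are disjoint. At most one frequency $\pm j^2$ with $j>R$ occurs, and its mass is at most $C\beta$. If one of the finitely many frequencies of $V_0$ occurs, then $\rho_R(\xi)\ge c$. This proves \eqref{nu}.

Put $W_0=\beta+\rho_R$. By \eqref{nu} and $\rho*\rho\le C\rho$,
\[
\nu*W_0=\beta\,\nu(\R)+\rho*(\nu*\mathbf 1_{[-R,R]})\le C\beta+C\rho*\rho_R\le CW_0.
\]
Thus $W(\xi)=W_0(\xi-\mu)+W_0(\xi+\mu)$ has the first property in \eqref{W}. The second holds because $\rho_R\ge\int_{-1}^1\rho$ on $[-R/2,R/2]$. The third holds because $\rho_R(\xi\pm\mu)\le CR\rho(\mu)\le C\beta$ for $|\xi|\le10R$.
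\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} P. Alphonse and A. Koenig, Null-controllability for weakly dissipative heat-like equations, arXiv:2212.14586.
\bibitem{BH} U. Biccari and V. Hern\'andez-Santamar\'ia, Controllability of a one-dimensional fractional heat equation: theoretical and numerical aspects, IMA J. Math. Control Inform. 36 (2019).
\bibitem{CCEM} D. Cardona, S. E. Chorfi, F. Et-tahri and L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.
\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{Da} E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, Amer. J. Math. 109 (1987).
\bibitem{DM} T. Duyckaerts and L. Miller, Resolvent conditions for the control of parabolic equations, J. Funct. Anal. 263 (2012).
\bibitem{GOT} G. Garc\'ia, A. Osses and M. Tapia, A heat source reconstruction formula from single internal measurements using a family of null controls, J. Inverse Ill-Posed Probl. 21 (2013).
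\bibitem{GVZ} G. Garc\'ia, J. Vidal and S. Zamorano, A control-based spatial source reconstruction in fractional heat equations, arXiv:2510.07528.
\bibitem{GFR} M. \'A. Garc\'ia-Ferrero and A. R\"uland, On two methods for quantitative unique continuation results for some nonlocal operators, Comm. Partial Differential Equations 45 (2020).
\bibitem{GSU} T. Ghosh, M. Salo and G. Uhlmann, The Calder\'on problem for the fractional Schr\"odinger equation, Anal. PDE 13 (2020).
\bibitem{Gu} M. G. L. Gustafsson, Surpassing the lateral resolution limit by a factor of two using structured illumination microscopy, J. Microsc. 198 (2000).
\bibitem{HK} A. Hartmann and A. Koenig, Control of the half-heat equation, arXiv:2502.15532.
\bibitem{Ha} W. K. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, Canad. Math. Bull. 17 (1974).
\bibitem{KRS} H. Koch, A. R\"uland and M. Salo, On instability mechanisms for inverse problems, Ars Inven. Anal. (2021).
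\bibitem{Ko} A. Koenig, Lack of null-controllability for the fractional heat equation and related equations, SIAM J. Control Optim. 58 (2020); arXiv:1804.10581.
\bibitem{Kw} M. Kwa\'snicki, Eigenvalues of the fractional Laplace operator in the interval, J. Funct. Anal. 262 (2012); arXiv:1012.1133.
\bibitem{Ma} N. Mandache, Exponential instability in an inverse problem for the Schr\"odinger equation, Inverse Problems 17 (2001).
\bibitem{MZ} S. Micu and E. Zuazua, On the controllability of a fractional order parabolic equation, SIAM J. Control Optim. 44 (2006).
\bibitem{Mi} L. Miller, On the controllability of anomalous diffusions generated by the fractional Laplacian, Math. Control Signals Systems 18 (2006).
\bibitem{RS} A. R\"uland and M. Salo, The fractional Calder\'on problem: low regularity and stability, Nonlinear Anal. 193 (2020).
\bibitem{Y} M. Yamamoto, Stability, reconstruction formula and regularization for an inverse source hyperbolic problem by a control method, Inverse Problems 11 (1995).
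\bibitem{YL} K. Yu and Z. Li, Logarithmic stability for recovering initial data of fractional heat equations from thin-set observations, arXiv:2609.17253.
\end{thebibliography}

\end{document}
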